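# A Fibonacci Law for the Number of Rounds in High-Confidence Multi-Metric Experiments

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An organization that screens many candidate treatments can seldom reallocate traffic after each customer. Financial and guardrail metrics take days to mature, so an adaptive experiment runs in a few *rounds*, and the number of rounds sets its duration. Mason and McQueen [12], building on [14], select one of $K$ treatments for a validation A/B test on $M$ correlated metrics. They use sequential halving [7], which takes $\lceil\log_2K\rceil$ rounds. They conjecture that their error bound can be improved so that each treatment's variance is compared with its own gap, as in the oracle design of [5]. When variances are comparable, this amounts to a budget of order $H\log(1/\delta)$ for error probability $\delta$, where $H$ is the sum of the inverse squared gaps. We ask how close to this budget an experiment with $r$ rounds can come.

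Part of the answer is known for a single metric. With unlimited rounds and unknown $H$, a factor of order $\log K$ is lost [2, 3, 4]; see [9] for sharp constants. With $r$ rounds, elimination algorithms lose a factor of about $K^{1/r}$. Lower bounds at constant error probability show that a nearly logarithmic number of rounds is needed to keep the loss polylogarithmic [8, 13]. Far fewer rounds suffice if the budget may depend only on the smallest gap [1], but this gives up the main saving from adaptivity. In the large deviation regime, [6] studies elimination in a few rounds, while the algorithms of [10, 11] avoid elimination but use many rounds.

We show that the $K^{1/r}$ trade-off stops being optimal when the error probability is small. Suppose that outcomes are Gaussian with known covariances, that the control is not much noisier than the treatments, and that treatments are ranked by their worst metric or by their probability of passing validation. Then the smallest worst-case factor lost in the error exponent is

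$$\Theta\!\left(K^{1/(F_{r+2}-1)}+\log K\right),$$

where $F_1=F_2=1,\ F_3=2,\dots$ are the Fibonacci numbers. The constants do not depend on $K$, $M$ or $r$.

| Rounds | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Elimination on a preset schedule | $K$ | $K^{1/2}$ | $K^{1/3}$ | $K^{1/4}$ | $K^{1/5}$ | $K^{1/6}$ |
| Optimal | $K$ | $K^{1/2}$ | $K^{1/4}$ | $K^{1/7}$ | $K^{1/12}$ | $K^{1/20}$ |

In particular, $O(\log\log K)$ rounds match the worst-case exponent of full adaptivity up to a constant. We also determine the minimax budget for every $\delta\le e^{-9}$, up to polylogarithmic factors and a rounding term. This shows how $K^{1/r}$ turns into the Fibonacci rate as $\delta$ decreases. To our knowledge, both results are new even for a single metric.

The algorithm is a tournament with a *repechage*. Treatments that fail to advance are measured once more, cheaply, and those whose estimates moved the most are readmitted.

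### 1.1 Problem Setting

There are treatments $1,\dots,K$, with $K\ge2$, and a control $0$. Samples are independent. A sample of arm $a$ is a sub-Gaussian vector in $\mathbb R^M$ with unknown mean $\boldsymbol\mu_a$ and known covariance proxy $\boldsymbol\Sigma_a\succ0$. By *Gaussian outcomes* we mean that it has law $\mathcal N(\boldsymbol\mu_a,\boldsymbol\Sigma_a)$. Define

$$\mathbf z_a=\mathbf D_a(\boldsymbol\mu_a-\boldsymbol\mu_0)+\boldsymbol\xi_a,\qquad \mathbf D_a=\operatorname{diag}(\boldsymbol\Sigma_a+\boldsymbol\Sigma_0)^{-1/2},$$

where $\boldsymbol\xi_a$ is known. For validation by level-$\alpha_m$ z-tests on $N_V$ samples, $\xi_{a,m}=\Phi^{-1}(\alpha_m)\sqrt{2/N_V}$.

A *launch rule* gives treatment $a$ a score $u_a(\mathbf z_a)$, where $u_a$ is known and nondecreasing in each coordinate. There are two main examples.

- The **max-min rule** has $u_a(\mathbf z)=\min_m z_m$.
- The **joint rule** has $u_a(\mathbf z)=\mathbb P(\mathbf G_a\le\sqrt{N_V/2}\,\mathbf z)$, where $\mathbf G_a\sim\mathcal N(0,\mathbf D_a(\boldsymbol\Sigma_a+\boldsymbol\Sigma_0)\mathbf D_a^\top)$. For Gaussian outcomes this is the probability of passing all $M$ tests.

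These rules can prefer different treatments [14], so we handle both directly. Let $a^*$ be the treatment with the highest score, assumed unique. For $a\ne a^*$ define

$$\Delta_a=\sup\left\{\Delta\ge0:\ u_a\!\left(\mathbf z_a+\tfrac\Delta2\mathbf 1\right)<u_{a^*}\!\left(\mathbf z_{a^*}-\tfrac\Delta2\mathbf 1\right)\right\},\qquad H(\boldsymbol\mu)=\sum_{a\ne a^*}\Delta_a^{-2}.$$

We assume $0<H(\boldsymbol\mu)<\infty$. Under the max-min rule, $\Delta_a$ is the difference of scores. Our lower bounds also involve

$$\tau=\min_{a\ge1}\max_m\mathbf V_a^{m,m},\qquad \mathbf V_a=\mathbf D_a\boldsymbol\Sigma_a\mathbf D_a^\top .$$

This equals $1/2$ when all arms have the same covariance. It is small only if some treatment is much less noisy than the control on every metric.

An *$r$-round algorithm* decides at the start of each round how often to sample each arm, using earlier rounds and its own randomness. Round sizes may be chosen adaptively. It draws at most $N$ samples in total and returns $\widehat a$.

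Let $N_r^*(H,\delta)$ be the least budget with which some $r$-round algorithm errs with probability at most $\delta$ whenever $H(\boldsymbol\mu)\le H$. As in [4, 11], we also measure the factor lost in the error exponent when no bound on $H(\boldsymbol\mu)$ is given:

$$P_r=\inf\ \sup_{\boldsymbol\mu}\ \limsup_{N\to\infty}\frac{N}{H(\boldsymbol\mu)\log\big(1/\mathbb P_{\boldsymbol\mu}(\widehat a\ne a^*)\big)}.$$

The infimum is over families of $r$-round algorithms, one for each $N$.

### 1.2 Main Result

Write $f_r=F_{r+2}-1$, and for $g\ge1$ let

$$\Psi_r(K,g)=\max_{1\le j\le r}\left(\frac{K}{g^{\,r-j}}\right)^{1/(f_j+r-j)}.$$

This is nonincreasing in $g$. It equals $K^{1/r}$ at $g=1$ and $K^{1/f_r}$ for large $g$. For example, $\Psi_3(K,g)=\max\{(K/g)^{1/3},K^{1/4}\}$.

**Theorem 1.1.** *Consider Gaussian outcomes and the max-min or joint rule. There are universal constants $c,C>0$ for which the following hold.*

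*(a) For every $r\ge1$,*
$$c\,\tau\left(K^{1/f_r}+\log K\right)\le P_r\le C\left(K^{1/f_r}+\log K\right).$$

*(b) If $r\le\lceil\log_2K\rceil$ and $L=\log(1/\delta)\ge9$, then*
$$c\,\tau\,r^{-3}\,HL\,\Psi_r(K,L)\le N_r^*(H,\delta)\le C\log^2(2MK)\,HL\,\Psi_r(K,L)+4rK .$$

*(c) If in addition $L\ge\sqrt K\log(2MK)$, then*
$$c\,\tau\,HL\,K^{1/f_r}\le N_r^*(H,\delta)\le C\,HL\left(K^{1/f_r}+\log K\right)+4rK .$$

*The upper bounds hold for sub-Gaussian outcomes and every launch rule, and are attained without knowledge of $H$.*

Let $\varphi$ be the golden ratio, and fix $\tau$ and a large enough constant $C'$. By part (a), the least $r$ with $P_r\le C'\log K$ is

$$\log_\varphi\frac{\log K}{\log\log K}+O(1)\qquad\text{as }K\to\infty.$$

## 2 Optimal Design and the Fibonacci Recursion

We first relate $H$ to the design in the conjecture of [12]. Under a static allocation $\lambda\in\triangle_{K+1}$, the estimate of $z_{a,m}$ has variance proxy $v(\lambda,a,m)/N$, where

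$$v(\lambda,a,m)=\frac{\mathbf V_a^{m,m}}{\lambda_a}+\frac{1-\mathbf V_a^{m,m}}{\lambda_0}.$$

Set $\Delta_{a^*}=\min_{a\ne a^*}\Delta_a$. Comparing each variance with its own gap gives the oracle value

$$\rho^*=\min_\lambda\max_{a\ge1}\max_m \frac{v(\lambda,a,m)}{\Delta_a^2}.$$

**Proposition 2.1.** $\tau H(\boldsymbol\mu)\le\rho^*\le3H(\boldsymbol\mu)$.

*Proof.* At the optimum, $\lambda_a\rho^*\ge\tau\Delta_a^{-2}$ for each treatment. Summing gives the lower bound. For the upper bound, take $\lambda_a\propto\Delta_a^{-2}$ and $\lambda_0=\lambda_{a^*}$. The normalizing constant is at most $3H(\boldsymbol\mu)$, and $v(\lambda,a,m)\le1/\lambda_a$. □

Thus for fixed $\tau$, $P_r$ is, up to constants, the loss against the oracle design. The algorithm and the lower bounds both rest on the following recursion.

**Lemma 2.2.**

*(a) If $x_{r+1}=1$ and $x_{t-1}=q_tx_tx_{t+1}$ for $1\le t\le r$, then $x_0=x_r^{F_{r+1}}\prod_{t=1}^rq_t^{F_t}$. Moreover,*
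$$\sum_{t=1}^rF_t=f_r,\qquad F_{r+1}\le f_r,\qquad\sum_{t=1}^r(r-t)F_t\le2f_r .$$

*(b) Let $q,g\ge1$, let $x_r=x_{r+1}=1$, and let $x_{t-1}=q\,x_t\min\{g,x_{t+1}\}$. Then $x_0\ge K$ if $q\ge\Psi_r(K,g)$, and $x_0\le K$ if $q\le\Psi_r(K,g)$.*

*Proof.* (a) Induction on $j$ gives $x_0=x_j^{F_{j+1}}x_{j+1}^{F_j}\prod_{t\le j}q_t^{F_t}$. The first two displayed relations are standard. The last sum equals $\sum_{j=1}^{r-1}f_j=F_{r+3}-r-2$, which is at most $2f_r$.

(b) Replace the minimum by $x_{t+1}$ in the first $j$ steps of the recursion, and by $g$ in the others. This cannot decrease $x_0$, and by (a) it yields $q^{f_j}(qg)^{r-j}$. Since $x_t$ is monotone in $t$ and $x_{r+1}\le g$, some $j\ge1$ leaves the recursion unchanged. Hence $x_0=\min_{1\le j\le r}q^{f_j+r-j}g^{r-j}$, and both claims follow. □

## 3 Sequential Repechage for Multi-Objective Optimization

An elimination round that keeps $d$ treatments fails if one estimate, that of $a^*$, is off by about $\sqrt{d/H}$. Algorithm 1 tolerates $g_t-1$ errors of this size in round $t$, and so needs $g_t$ times fewer samples per treatment. It finds those errors in the next round by measuring each loser again. A loser of rank $k$ receives a number of samples proportional to $1/k$, as in Successive Rejects [2], so all second measurements together add only $O(\log K+r)$ to the loss. The fact that estimates rarely change much between batches also appears in the analysis of [10].

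> **Algorithm 1: Sequential Repechage**
>
> **Input:** budget $N$, integers $g\ge1$ and $q_1,\dots,q_r\ge2$.
>
> Set $d_r=d_{r+1}=1$. For $t=r,\dots,1$, set $g_t=\min\{g,d_{t+1}\}$ and $d_{t-1}=q_td_tg_t$.
>
> Set $\Lambda=\log K+3\sum_tq_t$ and $B=N/(2\Lambda)$. Start with main draw $\mathcal A_1=\{1,\dots,K\}$ and repechage $\mathcal R_1=\emptyset$.
>
> **For** round $t=1,\dots,r$:
>
> 1. Sample each $a\in\mathcal A_t$ a total of $\lceil B/(d_tg_t)\rceil$ times, and each $a\in\mathcal R_t$ a total of $\lceil B/k_a\rceil$ times. Let $\widehat{\boldsymbol\mu}_a^t$ be the mean of this round's samples. If $t=1$, also sample the control $\lceil B\rceil$ times to get $\widehat{\boldsymbol\mu}_0$.
> 2. Rank $\mathcal A_t$ in decreasing order of $u_a(\widehat{\mathbf z}^t_a)$, where $\widehat{\mathbf z}^t_a=\mathbf D_a(\widehat{\boldsymbol\mu}_a^t-\widehat{\boldsymbol\mu}_0)+\boldsymbol\xi_a$. Break ties arbitrarily, and record the rank $k_a$ of each $a\in\mathcal A_t$.
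> 3. Let $\mathcal W_t$ be the $g_{t-1}-1$ members of $\mathcal R_t$ with the largest *movement* $\|\mathbf D_a(\widehat{\boldsymbol\mu}_a^t-\widehat{\boldsymbol\mu}_a^{t-1})\|_\infty/\sqrt{k_a}$. Take all of $\mathcal R_t$ if it is smaller, and take $\mathcal W_1=\emptyset$.
> 4. Set $\mathcal A_{t+1}=\{a\in\mathcal A_t:k_a\le d_t\}\cup\mathcal W_t$ and $\mathcal R_{t+1}=\{a\in\mathcal A_t:k_a>d_t\}$.
>
> **Return** the treatment ranked first in $\mathcal A_r$.

**Theorem 3.1.** *Suppose that $d_0\ge K$ and $N\ge3rK$. For sub-Gaussian outcomes and any launch rule, Algorithm 1 draws at most $N$ samples and satisfies*

$$\mathbb P(\widehat a\ne a^*)\le2r\,(2MK)^g\exp\left(-\frac{N}{576\,\Lambda\,H(\boldsymbol\mu)}\right).$$

*Proof.* **Budget.** We have $|\mathcal A_t|\le2d_{t-1}$ for all $t$, because $K\le d_0$ and $|\mathcal W_t|\le d_t$. Before rounding, the main draw of round $t$ therefore costs at most $2q_tB$.

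Put $\bar d_t=\min\{K,d_t\}$. The repechage that follows round $t$ costs at most

$$B\sum_{d_t<k\le|\mathcal A_t|}\frac1k\le B\log\frac{2\bar d_{t-1}}{\bar d_t}.$$

These terms sum to at most $B(r+\log K)$. The control costs $B$, and rounding adds at most $rK+1$ samples. Since $r+1\le\sum_tq_t$, the total is at most $B\Lambda+rK+1\le N$.

**A good event.** Write $H=H(\boldsymbol\mu)$, $\epsilon_k=\frac1{12}\sqrt{k/H}$ and $\ell=B/(288H)$. Let $e_{a,t}=\|\mathbf D_a(\widehat{\boldsymbol\mu}_a^t-\boldsymbol\mu_a)\|_\infty$. Call $a\in\mathcal A_t$ an *outlier* of round $t$ if $e_{a,t}>\epsilon_{d_t}$. Consider the event that:

1. $\|\mathbf D_a(\widehat{\boldsymbol\mu}_0-\boldsymbol\mu_0)\|_\infty\le\epsilon_1$ for every treatment $a$;
2. $e_{a,t}\le\epsilon_{k_a}$ for every $t$ and every $a\in\mathcal R_t$;
3. every round $t$ has at most $g_t-1$ outliers.

After multiplication by $\mathbf D_a$, each coordinate of a sample of arm $a$ or of the control has variance proxy at most 1. The sup-norm error of a mean of $n$ such samples thus exceeds $x$ with probability at most $2Me^{-nx^2/2}$. So item 1 fails with probability at most $2MKe^{-\ell}$, and item 2 with probability at most $2MK(r-1)e^{-\ell}$.

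Given the earlier rounds, the members of $\mathcal A_t$ are outliers independently, each with probability at most $2Me^{-\ell/g_t}$. The probability of $g_t$ or more outliers is therefore at most

$$\binom K{g_t}\left(2Me^{-\ell/g_t}\right)^{g_t}\le(2MK)^ge^{-\ell}.$$

The total failure probability is at most $2r(2MK)^ge^{-\ell}$, which is the claimed bound.

**Correctness on the good event.** Suppose that $a^*\in\mathcal A_t$ has rank $k>d_t$. Then $k\ge2g_t$. Indeed, $d_t\ge2d_{t+1}\ge2g_t$ when $t<r$, and $g_r=1$.

At least $(k-1)-(g_t-1)\ge k/2$ of the treatments ranked above $a^*$ are not outliers. One of them, say $b$, has $\Delta_b^{-2}\le2H/k$. Hence $\Delta_b/2>4\epsilon_k$, while $\|\widehat{\mathbf z}_b^t-\mathbf z_b\|_\infty\le2\epsilon_k$. If $e_{a^*,t}\le3\epsilon_k$, monotonicity would give

$$u_b(\widehat{\mathbf z}_b^t)\le u_b(\mathbf z_b+4\epsilon_k\mathbf 1)<u_{a^*}(\mathbf z_{a^*}-4\epsilon_k\mathbf 1)\le u_{a^*}(\widehat{\mathbf z}_{a^*}^t),$$

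which contradicts the ranking. So $e_{a^*,t}>3\epsilon_k$, and $a^*$ is an outlier. This forces $g_t\ge2$, and hence $t\le r-2$.

In round $t+1$, the movement of $a^*$ exceeds $(3\epsilon_k-\epsilon_k)/\sqrt k=2\epsilon_1$. Any $a\in\mathcal R_{t+1}$ that was not an outlier has movement at most $(\epsilon_{d_t}+\epsilon_{k_a})/\sqrt{k_a}\le2\epsilon_1$. Thus at most $g_t-1$ treatments have movement above $2\epsilon_1$, and $a^*$ is among them. It follows that $a^*\in\mathcal A_{t+2}$.

So whenever $a^*$ is in the main draw, it either has rank at most $d_t$, or returns in round $t+2\le r$. It therefore reaches $\mathcal A_r$, where its rank is at most $d_r=1$. □

**Corollary 3.2.** *Let $r\le\lceil\log_2K\rceil$. The inputs can be chosen, with $d_0\ge K$, in either of two ways:*

*(i) any integer $g\ge1$, with $\Lambda\le\log K+6r\,\Psi_r(K,g)$;*

*(ii) $g=\lceil\sqrt K\rceil$, with $\Lambda\le24\,(K^{1/f_r}+\log K)$.*

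*Proof.* For (i), note that $\Psi_r(K,g)>1$. Take $q_t=\lceil\Psi_r(K,g)\rceil$ and apply Lemma 2.2(b).

For (ii), take $q_t=\max\{2,\lceil2^{t-r+2}K^{1/f_r}\rceil\}$. If $d_{t+1}>g$ for some $t\ge1$, then $d_0\ge d_{t-1}\ge g^2\ge K$. Otherwise Lemma 2.2(a) gives

$$d_0=\prod_tq_t^{F_t}\ge K\,4^{f_r}\,2^{-\sum_t(r-t)F_t}\ge K.$$

Finally, $\sum_tq_t\le8K^{1/f_r}+2r$ and $r\le3\log K$. □

## 4 Lower Bounds for Every $r$-Round Algorithm

We first work with scalar arms $\mathcal N(\theta_a,1)$ and no control, and write $H(\theta)=\sum_{a\ne a^*}(\theta_{a^*}-\theta_a)^{-2}$. Section 4.3 transfers the bounds to several metrics. In Theorems 4.2 and 4.3 and Proposition 4.4, the hard instance lies in a finite family that depends on neither the algorithm nor $N$.

We compare a true world $\mathbb P$ with a fictitious world $\mathbb Q$. Both draw the same hidden variables, including the algorithm's random seed. In each world, a sample is Gaussian with variance 1, and its mean is determined by the hidden variables, the arm and the round. Letting the fictitious means vary between rounds is an idea from [11]. Let $V$ be the sum, over all samples drawn, of the squared difference between the means in the two worlds.

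**Lemma 4.1.** *If $V\le v$ on an event $E$, then $\mathbb P(E)\ge\mathbb Q(E)^2e^{-v}$. If $\mathbb Q(E)\ge1/2$, then $\mathbb P(E)\ge\frac1{16}\exp(-4\,\mathbb E_{\mathbb Q}V)$.*

*Proof.* We have $d\mathbb Q/d\mathbb P=e^{W-V/2}$, where $W$ sums the difference of means times the noise under $\mathbb P$. Doubling the differences gives another likelihood ratio, so $\mathbb E_{\mathbb P}e^{2W-2V}=1$. By Cauchy–Schwarz,

$$\mathbb Q(E)^2\le\mathbb P(E)\,\mathbb E_{\mathbb P}\big[\mathbf 1_Ee^{2W-V}\big]\le\mathbb P(E)\,e^v .$$

For the second claim, apply the first to $E\cap\{V\le4\,\mathbb E_{\mathbb Q}V\}$, which has $\mathbb Q$-probability at least $1/4$. □

For a first use, let arms 1 and 2 have mean 0 under $\mathbb Q$, and let the others have mean $-\sqrt{2K/H}$. One of the two is returned with probability at most $1/2$. Raising its mean to $\sqrt{2/H}$ gives an instance with $H(\theta)\le H$ and

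$$\mathbb P_\theta(\widehat a\ne a^*)\ge\tfrac14e^{-2N/H}.\tag{1}$$

### 4.1 The Fibonacci Exponent

**Theorem 4.2.** *For every $H>0$ and every $r$-round algorithm with budget $N$, there is a $\theta$ with $H(\theta)\le H$ and*

$$\mathbb P_\theta(\widehat a\ne a^*)\ge\frac1{16}\exp\left(-\frac{128\,N}{H\,K^{1/f_r}}\right).$$

*Proof.* If $K^{1/f_r}<8$, use (1). Otherwise let $q=\lfloor K^{1/f_r}/8\rfloor\ge K^{1/f_r}/16$. Define

$$s_{r+1}=1,\qquad s_r=2,\qquad s_{t-1}=q\,2^{r-t}s_ts_{t+1}.$$

Lemma 2.2(a) gives $s_0\le(8q)^{f_r}\le K$.

Let $S_0=\{1,\dots,K\}$. For $t=1,\dots,r+1$, draw $S_t$ uniformly among the subsets of $S_{t-1}$ of size $s_t$. The *level* $\ell_a$ of arm $a$ is the largest $t$ with $a\in S_t$. Put $\gamma_t=(2^{r-t+1}|S_t|/H)^{1/2}$ for $0\le t\le r$, and $\gamma_{r+1}=0$. This sequence is decreasing.

Under $\mathbb P$, arm $a$ has mean $-\gamma_{\ell_a}$. The best arm is the element of $S_{r+1}$, and $H(\theta)\le\sum_{t=0}^r|S_t|/\gamma_t^2\le H$. Under $\mathbb Q$, arm $a$ has mean $-\gamma_{\min\{\ell_a,t\}}$ in round $t$.

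Under $\mathbb Q$, the first $t$ rounds depend on the sets only through $S_1,\dots,S_t$. This has two consequences. First, the data do not reveal which element of $S_r$ lies in $S_{r+1}$, so $\mathbb Q(\widehat a\notin S_{r+1})\ge1/2$. Second, given $S_1,\dots,S_{t-1}$ and the allocation of round $t$, each arm belongs to $S_{t+1}$ with probability at most $s_{t+1}/s_{t-1}$.

In round $t$ the two worlds differ only on $S_{t+1}$, and by at most $\gamma_t$. If $N_t$ is the size of round $t$, then

$$\mathbb E_{\mathbb Q}V\le\sum_{t=1}^r\mathbb E_{\mathbb Q}[N_t]\,\frac{s_{t+1}}{s_{t-1}}\,\gamma_t^2=\frac2{qH}\sum_{t=1}^r\mathbb E_{\mathbb Q}[N_t]\le\frac{2N}{qH}.$$

Lemma 4.1 gives the claimed bound on average over the sets, and hence for one choice of them. □

### 4.2 Moderate Error Probabilities

In Theorem 4.2, each arm that is disguised adds to $V$. When the budget is small, sampling noise hides many arms at no such cost. We use noise in the early rounds, in the spirit of the round elimination arguments of [1, 13], and switch to the preceding construction once at most $g$ arms need a disguise.

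**Theorem 4.3.** *Let $g\ge1$ be an integer, and suppose that $N\le2^{-24}r^{-3}gH\,\Psi_r(K,g)$. Every $r$-round algorithm with budget $N$ errs with probability greater than $e^{-9g}$ on some $\theta$ with $H(\theta)\le H$.*

*Proof.* Write $\Psi=\Psi_r(K,g)$. If $\Psi<256$, use (1). Otherwise let $q=\lfloor\Psi/2\rfloor\ge128$, $A=2^9r$ and $\beta=2^{13}r^2$. The assumption on $N$ gives

$$\frac{A\beta N}{qH}\le g.\tag{2}$$

Let $s_{r+1}=1$, $s_r=2$ and $s_{t-1}=q\,s_t\min\{g,s_{t+1}\}$. Compare this with the sequence $x_t$ of Lemma 2.2(b), with $2q$ in place of $q$. We have $s_{r-1}=x_{r-1}$ and, if $r\ge2$, $s_{r-2}\le4q^2=x_{r-2}$. By induction, $s_0\le x_0\le K$.

Let $p\le r-1$ be the number of $t\in\{1,\dots,r\}$ with $s_{t+1}>g$. Then $s_{p+2}\le g$, and

$$s_{t-1}=qg\,s_t\quad(t\le p),\qquad s_{t-1}=q\,s_ts_{t+1}\quad(t>p).\tag{3}$$

**The two worlds.** Give each arm an independent *label* $y_a\in\{0,\dots,p+1\}$. Label $t\ge1$ has probability $\pi_t=32s_t/K$. These probabilities sum to at most $64/q\le1/2$, so $K\pi_t\ge s_t/2$ for every label, including $0$.

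Let $U$ be the set of arms with label $p+1$. If $|U|\ge s_{p+2}$, draw uniformly nested sets $U\supseteq S_{p+2}\supseteq\dots\supseteq S_{r+1}$ with $|S_t|=s_t$. Otherwise leave these sets empty. The level $\ell_a$ is the largest $t$ with $a\in S_t$ if there is one, and is $y_a$ otherwise. Put

$$\gamma_0=\sqrt{AK/H},\qquad\gamma_t=\sqrt{As_t/H}\quad(1\le t\le r),\qquad\gamma_{r+1}=0.$$

Under $\mathbb P$, arm $a$ has mean $-\gamma_{\ell_a}$. Under $\mathbb Q$, it has mean $-\gamma_{y_a}$ in rounds $t\le p+1$, and mean $-\gamma_{\min\{\ell_a,t\}}$ in later rounds. When the sets are nonempty,

$$H(\theta)\le X:=\sum_a\gamma_{y_a}^{-2}+\sum_{t=p+2}^rs_t\gamma_t^{-2}.$$

The variable $X$ depends only on the labels, and $\mathbb EX\le33rH/A\le H/8$.

**Most of $U$ is lightly sampled.** Let $T_a(t)$ count the samples of arm $a$ in the first $t$ rounds, and put $b_t=\beta N/s_{t-1}$. Call $a$ *light* if $T_a(t)\le b_t$ for all $t\le p+1$. Let $E_{a,t}$ be the event that this first fails in round $t$. At most $N/b_t$ arms can exceed $b_t$, so

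$$\frac1K\sum_a\mathbb Q(E_{a,t}\mid y_a=t-1)\le\frac{N}{b_tK\pi_{t-1}}\le\frac2\beta .$$

The event $E_{a,t}$ is determined by the seed and the first $t-1$ rounds. Apply Lemma 4.1 to these rounds, with the two worlds $\mathbb Q(\cdot\mid y_a=t-1)$ and $\mathbb Q(\cdot\mid y_a=p+1)$. They differ only in arm $a$. The sum of squared differences is zero if $t=1$. For $2\le t\le p+1$, on $E_{a,t}$ it is at most

$$b_{t-1}\gamma_{t-1}^2=\frac{A\beta N}{qgH}\le1,$$

by (2) and (3). Hence

$$\mathbb Q(E_{a,t}\mid y_a=p+1)\le\sqrt{e\,\mathbb Q(E_{a,t}\mid y_a=t-1)}.$$

By Jensen's inequality, the expected number of arms in $U$ that are not light is at most $32s_{p+1}\,r\sqrt{2e/\beta}\le s_{p+1}$.

Let $G$ be the event that $X\le H$, that $|U|\ge16s_{p+1}$, and that at most $8s_{p+1}$ arms of $U$ are not light. The binomial variable $|U|$ has mean $32s_{p+1}\ge64$. Markov's and Chebyshev's inequalities give

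$$\mathbb Q(G)\ge1-\tfrac18-\tfrac1{16}-\tfrac18>\tfrac12.$$

On $G$, the set $U'$ of light arms in $U$ satisfies $|U'|\ge|U|/2\ge8s_{p+1}$.

**Placing the best arms in $U'$.** Under $\mathbb Q$, condition on the labels, the seed and the first $p+1$ rounds, and suppose that $G$ holds. These rounds did not depend on the nested sets, which are therefore still uniform. So $S_{p+2}\subseteq U'$ has probability at least

$$\left(\frac{|U'|-s_{p+2}}{|U|}\right)^{s_{p+2}}\ge4^{-g}.$$

Condition on this event too. By (2) and (3), the first $p+1$ rounds contribute to $V$ at most

$$s_{p+2}\,b_{p+1}\,\gamma_{p+1}^2=\frac{A\beta N}{qH}\le g.$$

With $S_{p+1}:=U'$, the sets $S_{p+1}\supseteq\dots\supseteq S_{r+1}$ form a uniformly nested chain, and $|S_{p+1}|\ge s_{p+1}\ge2$. Both consequences in the proof of Theorem 4.2 apply. Thus $\widehat a\notin S_{r+1}$ with probability at least $1/2$, and rounds $t\ge p+2$ contribute at most $AN/(qH)\le g/4$ to the expectation of $V$. With conditional probability at least $1/4$, the algorithm errs and $V\le2g$.

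It follows that $E=G\cap\{\widehat a\notin S_{r+1},\ V\le2g\}$ has $\mathbb Q(E)\ge4^{-g}/8$. By Lemma 4.1,

$$\mathbb P(E)\ge2^{-6}\,16^{-g}e^{-2g}>e^{-9g}.$$

Since $H(\theta)\le H$ on $E$, some instance with $H(\theta)\le H$ has error probability greater than $e^{-9g}$. □

### 4.3 Proof of Theorem 1.1

The $\log K$ term comes from the argument of Carpentier and Locatelli [3], which we include for completeness.

**Proposition 4.4.** *For any algorithm with budget $N$, some $\theta$ satisfies*
$$\mathbb P_\theta(\widehat a\ne a^*)\ge\frac1{16}\exp\left(-\frac{32N}{H(\theta)\log K}\right).$$

*Proof.* Under $\mathbb Q$, let arm $k$ have mean $-k$, and let $T_k$ be its number of samples. All arms but at most one are returned with probability at most $1/2$. Over those arms, $\sum1/k\ge\frac12\log K$, so one of them has $k\,\mathbb E_{\mathbb Q}T_k\le2N/\log K$. Change its mean to $+k$. Then $H(\theta)\le1/k$ and $\mathbb E_{\mathbb Q}V\le8kN/\log K$. Now apply Lemma 4.1. □

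**Transfer to several metrics.** For each treatment, choose a metric $m=m(a)$ with $\mathbf V_a^{m,m}\ge\tau$. Put $\mathbf w_a=\mathbf V_a\mathbf e_m/\mathbf V_a^{m,m}$, where $\mathbf e_m$ is a standard basis vector. By Cauchy–Schwarz, $\mathbf V_a\succeq\tau\mathbf w_a\mathbf w_a^\top$. Given $\theta$, consider the instance with $\boldsymbol\mu_0=0$ and

$$\mathbf z_a=R(\mathbf 1-\mathbf e_{m(a)})+\sqrt\tau\,\theta_a\mathbf w_a .$$

A scalar sample $Y\sim\mathcal N(\theta_a,1)$ simulates one sample of treatment $a$, namely

$$\mathbf D_a^{-1}\left[R(\mathbf 1-\mathbf e_{m(a)})+\sqrt\tau\,Y\mathbf w_a+\boldsymbol\zeta-\boldsymbol\xi_a\right],$$

where $\boldsymbol\zeta\sim\mathcal N(0,\mathbf V_a-\tau\mathbf w_a\mathbf w_a^\top)$ is independent. Control samples can be simulated without data. So every $r$-round algorithm for the multi-metric problem yields an $r$-round scalar algorithm.

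For each fixed $x$, as $R\to\infty$, the score $u_a(\mathbf z_a+x\mathbf 1)$ tends to $\sqrt\tau\theta_a+x$ under the max-min rule. Under the joint rule it tends to $\Phi\big(\sqrt{N_V/2}\,(\sqrt\tau\theta_a+x)\big)$. For any finite family of $\theta$, we can therefore fix $R$ so that the best arms agree and $\Delta_a\ge\frac12\sqrt\tau(\theta_{a^*}-\theta_a)$. Then $H(\boldsymbol\mu)\le4H(\theta)/\tau$. Theorems 4.2 and 4.3 and Proposition 4.4 thus hold for both rules, with $H$ replaced by $\tau H/4$ in the bounds.

**Lower bounds.** For (a), use Theorem 4.2 and Proposition 4.4. Each hard family is finite, so one of its members satisfies the bound for infinitely many $N$. For (b), use Theorem 4.3 with $g=\lfloor L/9\rfloor\ge L/18$, and note that $\Psi_r(K,g)\ge\Psi_r(K,L)$. For (c), use Theorem 4.2 and $L-\log16\ge L/2$.

**Upper bounds.** By Theorem 3.1, the error is at most $\delta$ once $N\ge3rK$ and

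$$N\ge576\,\Lambda H\big(L+\log(2r)+g\log(2MK)\big).$$

Corollary 3.2(i) with $g=\lceil L\rceil$ gives (b), and Corollary 3.2(ii) gives (c). The inputs in (ii) depend on neither $\delta$ nor $H$, so letting $N\to\infty$ in Theorem 3.1 gives (a) for $r\le\lceil\log_2K\rceil$. For larger $r$, use only $\lceil\log_2K\rceil$ rounds, at which point the bound is already $O(\log K)$. □

### 4.4 Elimination Cannot Attain the Optimal Rate

A *preset elimination scheme* fixes $K=d_0\ge\dots\ge d_r=1$. In round $t$ it samples the $d_{t-1}$ survivors equally, keeps $d_t$ of them by any rule, and discards the rest for good.

**Proposition 4.5.** *Let $K\ge2^r$ and $H>0$. In the scalar model, every preset elimination scheme errs with probability at least $\frac14\exp\big(-4N/(HK^{1/r})\big)$ on some $\theta$ with $H(\theta)\le H$.*

*Proof.* Choose $t$ with $d_{t-1}/d_t\ge K^{1/r}\ge2$. Under $\mathbb Q$, give $2d_t$ arms mean 0 and the rest mean $-\sqrt{2K/H}$. One of those $2d_t$ arms is discarded by the end of round $t$ with probability at least $1/2$. Raise its mean to $\sqrt{4d_t/H}$, so that $H(\theta)\le H$. It receives at most $N/d_{t-1}$ samples in the first $t$ rounds. Apply Lemma 4.1 to these rounds. □

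Such schemes need $\Omega(\log K/\log\log K)$ rounds to lose only a factor $O(\log K)$ in the exponent. This is exponentially more than Algorithm 1 needs.

## 5 Extension to Bayesian and Other Launch Criteria

None of the proofs uses the value of $\boldsymbol\xi_a$. The Bayesian validation of [14] requires each metric to improve with a given posterior probability, and this changes only $\boldsymbol\xi_a$. Theorem 1.1 therefore covers it. The proofs for the max-min rule also apply to the whitened scores of [12], where $\mathbf D_a=(\boldsymbol\Sigma_a+\boldsymbol\Sigma_0)^{-1/2}$. They use only that $\mathbf D_a$ is invertible and that $\mathbf D_a(\boldsymbol\Sigma_a+\boldsymbol\Sigma_0)\mathbf D_a^\top$ has unit diagonal. Theorem 3.1 needs no continuity of the scores, so it also covers maximizing a primary metric subject to hard guardrails, with score $-\infty$ for a violation.

Three limitations remain. The constants have not been optimized. The bounds in Theorem 1.1(b) differ by polylogarithmic factors. Finally, optimality here is in the worst case relative to the gap complexity $H$. When poor treatments fall short on many metrics at once, pooling evidence across metrics can do better than $H$ suggests, and we leave open how many rounds that requires.
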